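# Learning from Interval Labels beyond the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weakly supervised learning, interval censoring, nonparametric maximum likelihood

## Abstract

An *interval label* reveals only that a real-valued target lies in a given interval. The standard way to learn the target distribution from such labels is nonparametric maximum likelihood. When the intervals can be arbitrarily short, the limit distribution of this estimator is a long-standing open problem. The classical theorems and conjecture describe a cube-root rate, up to a logarithm, with Chernoff's distribution as the limit. In this paper, we solve the problem for *clustered* designs, in which the gap $z$ between two thresholds has a density of order $z^{-\alpha}$, for every $0<\alpha<1$. We prove that the estimator converges at the faster rate $n^{-1/(3-\alpha)}$ without knowing $\alpha$, and we give a matching local lower bound. We then identify its limit, which is driven by a Poisson process of intervals and depends only on $\alpha$. Finally, we show that this limit is not Chernoff's distribution and that the working hypothesis of Groeneboom and Wellner fails for these designs.

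## 1 Introduction

In *learning from interval labels*, each real-valued label is replaced by an interval that contains it. This is the continuous counterpart of partial-label learning (Cour et al., 2011), known in statistics as interval censoring. It arises when an annotator answers a few threshold questions, or when an event is detected only at occasional inspections. The standard learner is the nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1976), which has no tuning parameter.

Its theory has two parts. The global theory is well developed. The NPMLE is consistent for very general designs (Schick and Yu, 2000), and it estimates smooth functionals efficiently for regular ones (Geskus and Groeneboom, 1999).

The local theory, which concerns the error at a given point, is much less complete. With one threshold per example, the error is of order $n^{-1/3}$ and has a Chernoff limit (Groeneboom and Wellner, 1992). The same holds with two thresholds that stay a fixed distance apart (Groeneboom, 1996). Groeneboom (2025) records that, with more than one threshold, the limit distribution is still unknown in general. The established approach rests on the *working hypothesis* of Groeneboom and Wellner, which says that the interaction between the two ends of an interval is asymptotically negligible.

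We study designs in which the thresholds tend to be close, so that their gap has an unbounded density. A gamma-distributed gap with shape below one is an example. To our knowledge, neither the pointwise rate nor the limit was known for such designs. Our contributions are the following.

- For every integrable singularity $z^{-\alpha}$, the NPMLE has uniform error $n^{-1/(3-\alpha)}$ up to logarithms. Two threshold questions per example thus bring its rate arbitrarily close to $n^{-1/2}$.
- At a fixed point, the error is of exact order $n^{-1/(3-\alpha)}$, and we determine its limit distribution. The result also covers adaptively chosen thresholds.
- The limit is not a rescaled Chernoff distribution, and the working hypothesis fails.

We do not treat bounded gap densities ($\alpha=0$), which are the subject of the conjecture recalled in Section 2.2.

## 2 Preliminaries

This section defines the learning problem and reviews its local theory.

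### 2.1 Learning from Interval Labels

Let $Y\in(0,1]$ be the true label, with distribution function $F_0$. The learner observes $n$ independent copies of an interval $S=(U,V]$ that contains $Y$. We identify $s=(u,v]$ with the pair $(u,v)$ and write
$$|s|=v-u,\qquad \nabla\phi=\phi(v)-\phi(u).$$

We call the labels *proper* if there is a measure $C$ on intervals such that, for every $y\in(0,1]$,
$$\Pr(S\in ds\mid Y=y)=\mathbf 1\{y\in s\}\,C(ds). \tag{1}$$
This is the properness condition of Wu et al. (2021), written for a continuum of labels. In statistics it is called coarsening at random (Heitjan and Rubin, 1991; Gill et al., 1997). It implies that $C\{s:y\in s\}=1$ for every $y$, and that $S$ has density $\nabla F_0$ with respect to $C$.

The likelihood can therefore be maximized without knowing $C$:
$$\hat F_n\in\arg\max_F\ \sum_{i=1}^n\log\big(F(V_i)-F(U_i)\big).$$
Here $F$ ranges over all distribution functions on $(0,1]$. We let $\hat F_n$ be any measurable choice of a maximizer that is a step function.

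### 2.2 Related Work

**Separated thresholds.** Suppose that two thresholds are drawn from a density $h(u,v)$ on $\{u<v\}$, independently of $Y$. The label is the one of the three resulting intervals that contains $Y$. If $h$ is regular and vanishes near the diagonal, then $n^{1/3}(\hat F_n(t)-F_0(t))$ converges to a multiple of
$$Z=\arg\max_x\{W(x)-x^2\},$$
where $W$ is two-sided Brownian motion (Groeneboom, 1996). The law of $Z$ is Chernoff's distribution.

**Non-separated thresholds.** For $0<h(t,t)<\infty$, Groeneboom and Wellner (1992) conjectured that
$$(n\log n)^{1/3}\big(\hat F_n(t)-F_0(t)\big)\xrightarrow{d}\Big(\frac{6f_0(t)^2}{h(t,t)}\Big)^{1/3}Z,$$
where $f_0=F_0'$. A histogram estimator of Birgé (1999) attains this rate; see also Groeneboom and Ketelaars (2011).

**The working hypothesis.** Let $p_i=F_0(V_i)-F_0(U_i)$. The *one-step estimator* $\tilde F_n$ is the nondecreasing step function that minimizes
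$$\sum_i\frac{(F(V_i)-F_0(V_i)-p_i)^2+(F(U_i)-F_0(U_i)+p_i)^2}{p_i^2}, \tag{2}$$
where the squares belonging to the endpoints $0$ and $1$ are omitted. It is one Newton step from $F_0$ that keeps only the diagonal of the Hessian. The working hypothesis states that $\tilde F_n$ and $\hat F_n$ are asymptotically equivalent. Both limits above were first derived for $\tilde F_n$.

## 3 Method

We first define clustered designs. We then bound the estimation error of the NPMLE and derive its limit distribution. All proofs are in Appendix A.

### 3.1 Clustered Interval Labels

Call $(u,v]$ *inner* if $0<u<v<1$, and *outer* otherwise. Fix $0<\alpha<1$.

**Assumption 1.** The labels are proper, and the following hold.

- (a) $F_0$ has a positive Lipschitz density $f_0$ on $[0,1]$.
- (b) On inner intervals, $C$ has density $c(u,v)(v-u)^{-\alpha}$, where $c$ is positive and Lipschitz on $\{0\le u\le v\le1\}$.
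- (c) On the intervals $(0,v]$ and $(u,1]$, $C$ has densities $c_0(v)$ and $c_1(u)$. They are Hölder continuous with exponent $1-\alpha$, with $c_0>0$ on $[0,1)$ and $c_1>0$ on $(0,1]$.

Two thresholds with joint density $h(u,v)=c(u,v)(v-u)^{-\alpha}$ satisfy (b) and (c), with $c_0$ and $c_1$ the marginals of $h$. The condition $\alpha<1$ is exactly integrability of $h$. The *reference model* is the case of constant $c$ and uniform $F_0$.

Adaptive questions are also covered. Draw a uniform threshold, and then move it toward $Y$ by a gamma-distributed distance $E$ with shape $1-\alpha$ and density $q$. Then (1) holds with inner density $2q(v-u)$ and
$$c_0(v)=c_1(1-v)=\Pr(E\ge v)+\Pr(E\le1-v).$$

### 3.2 Estimation Error Bound

From now on, Assumption 1 is in force and
$$\delta=n^{-1/(3-\alpha)}.$$

**Theorem 1.** *There is a constant $K_0$ such that, for all large $n$, with probability at least $1-n^{-2}$,*
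$$\|\hat F_n-F_0\|_\infty\le\delta(\log n)^{K_0}.$$

The scale $\delta$ is optimal in the usual local minimax sense, even for a learner that knows $C$.

**Proposition 1.** *Fix $t\in(0,1)$. There are $a>0$ and distribution functions $F_{1,n}$, with densities in $[f_0/2,3f_0/2]$ and $\|F_{1,n}-F_0\|_\infty\le\delta$, such that for large $n$ every estimator $\hat\theta$ satisfies*
$$\max_{F\in\{F_0,F_{1,n}\}}\Pr\nolimits_F\big(|\hat\theta-F(t)|\ge\delta/4\big)\ge a.$$

As in the classical bounds of this type, the alternatives do not have uniformly Lipschitz densities.

### 3.3 Limit Distribution

**The limit problem.** A window of length $\delta$ contains a number of observed intervals of order one. The local data therefore converge to a Poisson process. Let $\Pi$ be the Poisson process of intervals of $\mathbb R$ with intensity
$$\nu(du\,dv)=(v-u)^{1-\alpha}\mathbf 1\{u<v\}\,du\,dv.$$
Its log-likelihood $\sum_{s\in\Pi}\log\nabla G$ diverges and is unchanged by adding a constant to $G$. We define its maximizer through finite windows and a centering condition.

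Put $\varepsilon=\alpha(1-\alpha)^2/100$. For a power of two $R$, put $T=R^{6/\alpha}$, and let $\Pi_T$ be the intervals of $\Pi$ contained in $[-T,T]$.

**Definition 1.** An *$R$-maximizer* is a nondecreasing right-continuous step function $G$ on $[-T,T]$, with $\nabla G>0$ on $\Pi_T$, such that:

- (i) $|G(x)-x|\le R^\varepsilon$ for all $x$;
- (ii) the average of $G(x)-x$ over any interval of length at least $R^{1/4}$ lies in $[-R^{-\varepsilon},R^{-\varepsilon}]$;
- (iii) $\sum_{s\in\Pi_T}\nabla\phi/\nabla G\ge-1/R$ for every right-continuous step function $\phi$ that vanishes outside $[-2R,2R]$ and for which $G-\phi$ is nondecreasing.

Condition (iii) is approximate first-order optimality. The following is our main result.

**Theorem 2.**

*(a) Almost surely, $R$-maximizers exist for all large $R$, and every sequence of them converges as $R\to\infty$ to the same nondecreasing right-continuous function $G_\alpha$, at its continuity points. The process $G_\alpha(x)-x$ is stationary.*

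*(b) Let $Z_\alpha=G_\alpha(0)$. For every $t\in(0,1)$,*
$$\Big(\frac{n\,c(t,t)}{f_0(t)^{2-\alpha}}\Big)^{1/(3-\alpha)}\big(\hat F_n(t)-F_0(t)\big)\xrightarrow{d}Z_\alpha .$$

The law of $Z_\alpha$ depends only on $\alpha$, so it can be simulated in the reference model.

**Comparison with the classical theory.** Chernoff's distribution has tails $\exp(-(2/3+o(1))x^3)$ (Groeneboom, 1989). The new limit has heavier tails.

**Theorem 3.**

*(a) There is $a<\infty$ with $\mathbb E\exp(a|Z_\alpha|^{3-\alpha})=\infty$. In particular, $Z_\alpha$ is nondegenerate and is not distributed as an affine function of $Z$.*

*(b) The working hypothesis fails locally at every $t\in(0,1)$: for some $a\in\mathbb R$, the difference $(\hat F_n-\tilde F_n)(t+a\delta)$ is not $o_P(\delta)$.*

**Outline of the proofs.** Properness turns the likelihood equations into an approximate integral equation for the error. Such equations were used for smooth functionals by Geskus and Groeneboom (1999). A maximum principle, applied from large scales to small ones, shows that local averages of the error are small. A level-set iteration in the manner of De Giorgi (1957) then gives Theorem 1.

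For Theorem 2, we show that any two $R$-maximizers are close. This uses the interaction between the positive and negative parts of their difference, a device from nonlocal regularity theory (Caffarelli et al., 2011). The rescaled estimators then form a Cauchy sequence, which removes the logarithms and constructs the limit.

## Conclusions

We determined the rate and the limit distribution of the NPMLE for interval labels whose gap density has an integrable power singularity. The rates fill the range between $n^{-1/3}$ and $n^{-1/2}$, and the limits are not Chernoff's distribution. Our proofs use global regularity of the model, and we do not have a closed form for the law of $Z_\alpha$.

## Appendix A: Proofs

### A.1 Notation and Basic Lemmas

Replace every endpoint $u$ by $F_0(u)$, and $\hat F_n$ by $\hat F_n\circ F_0^{-1}$. Assumption 1 is preserved, with $c(u,v)$ replaced by
$$\frac{c(u,v)}{f_0(u)f_0(v)}\Big(\frac{F_0(v)-F_0(u)}{v-u}\Big)^\alpha .$$
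On the diagonal this equals $c(t,t)f_0(t)^{\alpha-2}$. We may therefore assume $F_0(x)=x$. The law of $S$ is then $P(ds)=|s|\,C(ds)$.

Let $P_n$ be the empirical measure. Write $\hat F=\hat F_n$ and
$$g(x)=\hat F(x)-x,\qquad\lambda=\log n,\qquad\sigma=\tfrac{1-\alpha}2,\qquad d(x)=\min(x,1-x).$$
Note that $n\delta^{3-\alpha}=1$, and that $g(y)\ge g(x)-(y-x)$ for $x<y$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the model and, where $t$ appears, on a lower bound for $d(t)$. Both $n$ and $R$ are taken large.

We often use the *layer-cake representation*. Let $\phi\ge0$ be piecewise linear, possibly with jumps, and have bounded support. Then $\phi=\int_0^\infty\mathbf 1\{\phi>y\}\,dy$. If the level set at height $y$ consists of $j(y)$ intervals, then $\int j(y)\,dy\le\mathrm{TV}(\phi)$, the total variation on $\mathbb R$. So $\phi$ is a mixture of indicators of intervals with total weight at most $\mathrm{TV}(\phi)$. A signed $\phi$ is a signed mixture.

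**Lemma 1.** *Let $\phi$ be right-continuous and of bounded variation, with $\phi(0)=\phi(1)=0$.*

*(a) $\int\nabla\phi\,dC=0$.*

*(b) If $\hat F-a\phi$ is nondecreasing for some $a>0$, then $P_n[\nabla\phi/\nabla\hat F]\ge0$.*

*Proof.* By Fubini's theorem and (1), the integral in (a) equals $\int C\{s\ni y\}\,d\phi(y)=\int d\phi=0$. For (b), differentiate the log-likelihood along the segment from $\hat F$ to $\hat F-a\phi$. ∎

**Lemma 2.** *Fix a bounded function $\psi\ge0$ on intervals. With probability at least $1-n^{-3}$, every axis-parallel rectangle $B$ in the $(u,v)$-plane, possibly degenerate, satisfies*
$$|(P_n-P)[\psi\mathbf 1_B]|\lesssim\sqrt{\lambda P[\psi^2\mathbf 1_B]/n}+\lambda\|\psi\|_\infty/n.$$

*Proof.* Quantile grids for the two marginals give a family of polynomially many rectangles such that every $B$ lies between two members whose $P$-masses differ by at most $1/n$. Apply Bernstein's inequality and a union bound to this family. ∎

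Let $\Omega_n$ be the event that Lemma 2 holds for $\psi=1$, for $\psi=\mathbf 1\{|s|\ge\delta\}/|s|$, and for
$$\psi^0_\mu=\frac1{v+\mu},\qquad\psi^1_\mu=\frac{1-u+\mu}{(1-u)^2}\mathbf 1\{1-u\ge\mu\},$$
for all $\mu\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$. Then $\Pr(\Omega_n)\ge1-n^{-2}$.

### A.2 Proof of Theorem 1

We work on $\Omega_n$. Let $\rho$ be a smooth even probability density supported in $[-1,1]$. Put $\rho_w=\rho(\cdot/w)/w$, $g_w=g*\rho_w$, and
$$\mathcal E(g,\phi)=\int\frac{\nabla g\,\nabla\phi}{|s|}\,dC .$$

**Lemma 3.** *Let $\max(\|g\|_\infty,\delta)\le M\le w\le d(x)/10$, and let $\Lambda=w^{-\alpha}+1/d(x)$. Then*
$$|\mathcal E(g,\rho_w(\cdot-x))|\lesssim\lambda M(M/w)^\sigma\Lambda .$$

*Proof.* Let $\phi=\rho((\cdot-x)/w)$. Its divided difference
$$\Psi(y,z)=\frac{\phi(z)-\phi(y)}{z-y}=\int_0^1\phi'\big(y+a(z-y)\big)\,da$$
is smooth on $\mathbb R^2$. Put $\hat\Psi(s)=\Psi(\hat F(u),\hat F(v))$, so that $\nabla(\phi\circ\hat F)=\hat\Psi\,\nabla\hat F$. Lemma 1, applied to $\pm\phi\circ\hat F$, gives $P_n\hat\Psi=0$ and $\int\hat\Psi\,\nabla\hat F\,dC=0$. Hence
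$$\int\hat\Psi\,\nabla g\,dC=(P_n-P)\hat\Psi. \tag{3}$$

*The left side.* Both $\hat\Psi(s)$ and $\Psi(u,v)$ vanish unless an endpoint of $s$ is within $2w$ of $x$. The first derivatives of $\Psi$ are $O\big(w^{-1}(w+|y-z|)^{-1}\big)$, so $|\hat\Psi-\Psi|\lesssim M/(w(w+|s|))$. The integral of $1/(w+|s|)$ against $C$ over the relevant intervals is $O(w\Lambda)$. Thus the left side of (3) equals $\mathcal E(g,\phi)+O(M^2\Lambda)$.

*The right side.* The function $\Psi$ is supported on the cross $\{|y-x|\le w\}\cup\{|z-x|\le w\}$. Split it by a smooth dyadic partition of unity along the arms. For each $r=w,2w,4w,\dots$ this gives $O(1)$ pieces. Each is supported in a box with sides $O(w)$ and $O(r)$, within $O(r)$ of the diagonal, and has mixed derivative $O(w^{-1}r^{-2})$.

Integrating the mixed derivative represents such a piece as a signed mixture of indicators of subrectangles of its box, with total weight $O(1/r)$. Since $\hat F$ is monotone, the preimage of a subrectangle under $(\hat F,\hat F)$ is a rectangle. Since $M\le w$, its inner intervals have $P$-mass $O(wr^{2-\alpha})$. By Lemma 2, the inner intervals contribute at most a constant times
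$$\sum_r\frac1r\Big(\sqrt{\frac{\lambda wr^{2-\alpha}}n}+\frac\lambda n\Big)\lesssim\sqrt{\frac{\lambda w^{1-\alpha}}n}+\frac\lambda{nw}.$$

For the intervals $(0,v]$, the function $\Psi(0,z)=\phi(z)/z$ has variation $O(1/x)$, and the relevant $P$-mass is $O(wx)$. They contribute $O\big(\sqrt{\lambda w/(nx)}+\lambda/(nx)\big)$. The intervals $(u,1]$ are symmetric.

Altogether,
$$\frac{|\mathcal E(g,\phi)|}{w\Lambda}\lesssim\frac{M^2}w+\sqrt{\frac\lambda{nw\Lambda}}+\frac\lambda{nw^2\Lambda}\lesssim\frac{M^2}w+\lambda\delta\Big(\frac\delta w\Big)^\sigma,$$
where we used $\Lambda\ge w^{-\alpha}$ and $n\delta^{3-\alpha}=1$. ∎

**Lemma 4.** *Let $\max(\|g\|_\infty,\delta)\le M\le w\le\sqrt M$. On the set $I_w=\{x\in[0,1]:d(x)\ge w^{1-\sigma}\}$,*
$$|g_w|\lesssim\lambda^2M(M/w)^{\sigma^2/3}.$$

*Proof.* Extend $c$ symmetrically and put
$$J(u,v)=\frac{c(u,v)}{|u-v|^{1+\alpha}},\qquad k(u)=\frac{c_0(u)}u+\frac{c_1(u)}{1-u}\asymp\frac1{d(u)}.$$

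*Step 1: an equation for $g_w$.* Take any $w\in[M,1/\lambda]$ and $x\in I_w$. Write $d=d(x)$ and $\varphi=\rho_w(\cdot-x)$. Then
$$\mathcal E(g,\varphi)=\int kg\varphi+\int|z|^{-1-\alpha}D(z)\,dz,$$
where
$$D(z)=\int_{0<u+z<1}\varphi(u)\,c(u,u+z)\big(g(u)-g(u+z)\big)\,du .$$
The integrals converge absolutely because $g$ has bounded variation and $\alpha<1$.

On the support of $\varphi$ we have $|k-k(x)|\lesssim w^{1-\alpha}/d+w/d^2\lesssim w^\sigma/d$. To handle $D$, we use the bound
$$\Big|\int\chi(u)\big(g(u)-g(u+z)\big)du\Big|\le M\min\big(2\|\chi\|_1,\ |z|\,\mathrm{TV}(\chi)\big).$$

Suppose $x+z\in I_w$, and take $\chi(u)=\varphi(u)\big(c(u,u+z)-c(x,x+z)\big)$. Then $\|\chi\|_1\lesssim w$ and $\mathrm{TV}(\chi)\lesssim1$, so
$$D(z)=c(x,x+z)\big(g_w(x)-g_w(x+z)\big)+O\big(M\min(w,|z|)\big).$$
These errors integrate to $O(Mw^{1-\alpha})$.

For the other $z$, we have $|D(z)|\lesssim M\min(1,|z|/w)$, and $D(z)=0$ unless $x+z\in[-w,1+w]$. They contribute $O(Mw^{-\alpha})$ if $d\le2w^{1-\sigma}$, and $O(Mw^{1-\sigma}d^{-1-\alpha})$ otherwise. Both bounds are $O(Mw^\sigma/d)$. By Lemma 3,
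$$\Big|k(x)g_w(x)+\int_{I_w}J(x,v)\big(g_w(x)-g_w(v)\big)dv\Big|\lesssim\lambda M\Big(\frac Mw\Big)^\sigma\Lambda+\frac{Mw^\sigma}d. \tag{4}$$

*Step 2: iteration over scales.* Let $w_0$ be the scale in the statement, and put $Q=(w_0/M)^{\sigma/3}\le1/w_0$. The claim is $|g_{w_0}|\lesssim\lambda^2MQ^{-\sigma}$, which is trivial if $Q<\lambda$. Assume $Q\ge\lambda$.

For $w\in[w_0,1/Q]$, let $a(w)=\max_{I_w}|g_w|$ be attained at $x$. Since (4) is invariant under a change of sign, we may assume $g_w(x)=a(w)$. The first term and the integrand in (4) are then nonnegative. The right side is at most $\lambda MQ^{-3}\Lambda+MQ^{-\sigma}/d$.

If $d\le(wQ^2)^\alpha$, then $d\Lambda\le1+Q^2$, and the first term of (4) gives
$$a(w)\lesssim\lambda MQ^{-\sigma}.$$

Otherwise put $r=wQ$. Then $r<1/Q$ and $d\ge r^\alpha\ge2r^{1-\sigma}$, so $x\in I_r$ and $[x-r,x+r]\subset I_w$. Since $J(x,v)\gtrsim r^{-\alpha}\rho_r(v-x)$, the integral in (4) gives $a(w)-(\rho_r*g_w)(x)\lesssim\lambda MQ^{-\sigma}$. Also $|\rho_r*g_w-g_r|\lesssim Mw/r=M/Q$. Hence
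$$a(w)\le a(wQ)+O(\lambda MQ^{-\sigma}).$$

Starting from $w_0\ge\delta$, we reach the first case after at most $\lambda$ steps. ∎

We now prove the theorem. Suppose that $M=\|g\|_\infty>\delta\lambda^{K_0}$, with $K_0$ large. We treat the case $\sup g=M$; the other case is its mirror image.

Divide $[0,1]$ into equal cells with length in $[\delta/2,\delta]$. Let $N(m)$ be the number of cells containing a point where $g>m$. Fix $m\in[M/2,M)$, and put $\phi=(g-m)_+$ and $N=N(m)$. The restriction of $\phi$ to any cell has variation $O(M)$. Since $\hat F-\phi=\min(\hat F,x+m)$ is nondecreasing, Lemma 1(b) gives
$$0\le P_n[\nabla\phi/\nabla\hat F]. \tag{5}$$
We bound three parts of this sum from above.

*Inner intervals with $|s|<\delta$.* Here $\nabla\phi/\nabla\hat F\le\mathbf 1\{\phi(v)>0\}$. By Lemma 2, those with $v$ in a given cell have $P_n$-mass $O(\lambda/n)$. They contribute at most $O(\lambda N/n)$.

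*Inner intervals with $|s|\ge\delta$.* Write
$$\frac{\nabla\phi}{\nabla\hat F}=\frac{\nabla\phi}{|s|}-\frac{\nabla\phi\,\nabla g}{|s|\,\nabla\hat F}.$$
The last fraction is nonnegative. Let $\mathcal D$ be its $P_n$-integral over these intervals.

For a subinterval $W$ of a cell, the $P$-integral of $\mathbf 1_W(u)/|s|^2$ over these intervals is $O(\delta^{1-\alpha})$, and likewise for $v$. Lemma 2 bounds the fluctuation of $\nabla\mathbf 1_W/|s|$ by $O(\lambda\delta^{2-\alpha})$. By the layer-cake representation on each cell, the fluctuation of $\nabla\phi/|s|$ is $O(\lambda\delta^{2-\alpha}MN)$.

Its mean is $\int_{\text{inner},\,|s|\ge\delta}\nabla\phi\,dC$. Because $-\nabla\phi\le|s|\mathbf 1\{\phi(u)>0\}$, this is at most $\int_{\text{inner}}\nabla\phi\,dC+O(N/n)$.

*Outer intervals.* Choose $\mu=2^j\delta\in(M/4,M/2]$. Wherever $\phi>0$ we have $g>\mu$. So the summand in (5) is at most $\phi(v)\psi^0_\mu$ on $(0,v]$, and at most $-\phi(u)\psi^1_\mu$ on $(u,1]$. For any interval $W\subset(0,1-\mu]$, Lemma 2 and the inequality $2\sqrt{ab}\le a+b$ give
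$$P_n[\mathbf 1_W(v)\psi^0_\mu;\,u=0]\le\int_Wc_0(x)\Big(1-\frac\mu{2(x+\mu)}\Big)dx+O\Big(\frac\lambda{n\mu}\Big),$$
$$P_n[\mathbf 1_W(u)\psi^1_\mu;\,v=1]\ge\int_Wc_1(x)\Big(1+\frac\mu{2(1-x)}\Big)dx-O\Big(\frac\lambda{n\mu}\Big).$$
By the layer-cake representation, the outer intervals contribute at most
$$\int_{\text{outer}}\nabla\phi\,dC-\frac\mu2\int\phi\Big(\frac{c_0}{x+\mu}+\frac{c_1}{1-x}\Big)dx+O(\lambda N/n).$$

Add the three bounds. The integrals against $C$ cancel by Lemma 1(a), and (5) becomes
$$\mathcal D+M\int\frac{\phi(x)}{d(x)+M}\,dx\lesssim\lambda\delta^{2-\alpha}MN(m). \tag{6}$$

Next we bound the left side from below. Put $\Delta=M/\lambda^2$. Put $r=M(M/\delta)^\sigma$ if this number is at most $\sqrt M$, in which case it tends to zero, and put $r=1$ otherwise.

Take a cell counted by $N(m+\Delta)$. On the next cell $A$ to its right, $\phi\ge\Delta/2$. Let $x$ be the right end of $A$. We claim that $A$ contributes $\gtrsim M\Delta\delta r^{-\alpha}$ to the left side of (6). If $d(x)\le r^\alpha$, the second term of (6) gives this.

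Otherwise $r\le\sqrt M$ and $x+2r\in I_r$. For large $K_0$, Lemma 4 gives $g_r(x+2r)\le M/10$. Since $g\ge-M$, the set $\{g\le M/4\}$ has measure $\gtrsim r$ in $[x+r,x+3r]$. On the cell preceding any cell that meets this set, $g\le M/3$. There are $\gtrsim r/\delta$ such cells $B$.

For each of them, $P(A\times B)\asymp\delta^2r^{1-\alpha}$ is much larger than $\lambda/n$, so $P_n(A\times B)\gtrsim\delta^2r^{1-\alpha}$. On $A\times B$ the integrand of $\mathcal D$ is $\gtrsim M\Delta/r^2$. Summing over $B$ proves the claim.

It follows that
$$N(m+\Delta)\lesssim\lambda^3\,\frac{r^\alpha\delta^{1-\alpha}}M\,N(m).$$
If $r<1$, the fraction is at most $(\delta/M)^\sigma\le\lambda^{-K_0\sigma}$. If $r=1$, then $M>\delta^{2\sigma/(1+2\sigma)}$, and the fraction is at most a positive power of $\delta$. In both cases $N(m+\Delta)\le N(m)/2$.

Starting from $m=M/2$, at most $2\lambda$ steps give $N(M/2+2M/\lambda)=0$. This contradicts $\sup g=M$. ∎

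### A.3 Proof of Proposition 1

Let $F_{1,n}(x)=x+\phi(x)$ with $\phi(x)=(\delta-|x-t|)_+/2$. The $\chi^2$-divergence between the two laws of one label is
$$\mathcal E(\phi,\phi)\lesssim\delta\int_0^1\min(z,\delta)^2z^{-1-\alpha}dz+\delta^3\lesssim\delta^{3-\alpha}=1/n.$$
The Kullback–Leibler divergence between the samples is therefore bounded, while $F_{1,n}(t)-F_0(t)=\delta/2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, which gives the claim. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *With probability at least $1-1/R$, any two $R$-maximizers $G_1,G_2$ satisfy*
$$G_1(x)\le G_2(x+R^{-\varepsilon})+4R^{-\varepsilon}\qquad\text{for }|x|\le R/2.$$

*Proof. Step 1: a property of $\Pi$.* For a large constant $K$, the following holds with probability at least $1-1/R$. Whenever $A,B\subset[-T,T]$ consist of $j$ intervals in total,
$$\tfrac12\nu(A\times B)-Kj\log R\le\Pi(A\times B)\le2\nu(A\times B)+Kj\log R. \tag{7}$$
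Indeed, a Poisson variable $X$ with mean $m$ has $\mathbb Ee^X\le e^{2m}$ and $\mathbb Ee^{-X}\le e^{-m/2}$. Take a union bound over the $T^{O(j)}$ pairs with endpoints on a grid of mesh about $T^{-2}$, and then over $j$. Rounding inward or outward changes $\nu(A\times B)$ by $O(j)$. We assume (7) from now on.

*Step 2: a common test function.* Define
$$\beta(y)=3R^{-\varepsilon}+2R^\varepsilon\min\{1,\ 2(|y|/R-1)_+\}.$$
Its Lipschitz constant is $\theta=4R^{\varepsilon-1}$. Put
$$b=\beta\circ G_2,\qquad\xi=G_1-G_2-b,\qquad\phi=\xi_+ .$$
By (i), $\phi$ vanishes outside $[-2R,2R]$ and $|\xi|\lesssim R^\varepsilon$. On any interval of length $r\ge R^\varepsilon$, the variation of $\xi$ is $O(r)$. Both
$$G_1-\tfrac\phi2=\min\Big(G_1,\frac{G_1+G_2+b}2\Big)\quad\text{and}\quad G_2+\tfrac\phi2=\max\Big(G_2,\frac{G_1+G_2-b}2\Big)$$
are nondecreasing. Apply (iii) to $G_1$ with $\phi/2$ and to $G_2$ with $-\phi/2$. Adding the results gives
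$$\sum_{\Pi_T}\frac{\nabla\phi\,(\nabla\xi+\nabla b)}{\nabla G_1\nabla G_2}\le\frac4R. \tag{8}$$
Let
$$\Gamma=\sum_{\Pi_T}\frac{\nabla\phi\,\nabla\xi}{\nabla G_1\nabla G_2}.$$
Its terms are nonnegative. Let $\Gamma(A)$ be the part of this sum with $u\in A$.

*Step 3: an upper bound on $\Gamma$.* If $|\nabla\xi|\ge2|\nabla b|$, then $|\nabla\phi\nabla b|\le\frac12\nabla\phi\nabla\xi$. Otherwise $|\nabla\phi|\le|\nabla\xi|<2\theta\nabla G_2$ and $\nabla G_1\ge(1-3\theta)\nabla G_2$, so $|\nabla\phi\nabla b|\le4\theta^2\nabla G_1\nabla G_2$.

We use these bounds for intervals shorter than $R^{1/3}$. Those with an endpoint in $[-2R,2R]$ are covered by $O(R^{2/3})$ squares of side $2R^{1/3}$ along the diagonal. By (7), there are $O(R^{5/3})$ of them.

For longer intervals, $\nabla G_i\ge|s|/2$ and $|\nabla b|\lesssim\theta\min(|s|,R)$. For an interval $W\subset[-2R,2R]$ with $|W|\le R^{1/3}$, apply (7) to each dyadic range of lengths. This gives
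$$\sum_{|s|\ge R^{1/3}}\big(\mathbf 1_W(u)+\mathbf 1_W(v)\big)\frac{\min(|s|,R)}{|s|^2}\lesssim|W|R^{1-\alpha}+R^{-1/3}\log R.$$
The bound extends to longer $W$ by splitting into pieces of length comparable to $R^{1/3}$, for which the first term dominates. Since $\mathrm{TV}(\phi)\lesssim R$, the layer-cake representation and (8) yield
$$\Gamma\lesssim\frac1R+\theta^2R^{5/3}+\theta\Big(R^{1-\alpha}\!\int\phi+R^{2/3}\log R\Big)\lesssim R^{2\varepsilon-1/3}+R^{\varepsilon-\alpha}\!\int\phi. \tag{9}$$

*Step 4: a lower bound on $\Gamma$.* Let $r\in\{R^{1/4},R^{3/4}\}$ and $|x|\le2R$. Put $A=[x,x+r)$ and $B=[x+2r,x+4r]$. By (ii), the average of $\xi$ over $B$ is at most $-R^{-\varepsilon}$. Hence $\int_B\xi_-\ge rR^{-\varepsilon}$, where $\xi_-=(-\xi)_+$.

Every interval satisfies $\nabla\phi\nabla\xi\ge\phi(u)\xi_-(v)$. Apply the lower bound in (7) to the level sets of $\phi\mathbf 1_A$ and $\xi_-\mathbf 1_B$, and integrate over both levels. We obtain
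$$r^2\Gamma(A)\gtrsim\sum_{s\in\Pi\cap(A\times B)}\phi(u)\xi_-(v)\ge\tfrac12r^{2-\alpha}R^{-\varepsilon}\!\int_A\phi-O(rR^\varepsilon\log R).$$
Therefore
$$\int_A\phi\lesssim R^\varepsilon r^\alpha\,\Gamma(A)+R^{3\varepsilon}r^{\alpha-1}. \tag{10}$$

*Step 5: conclusion.* Sum (10), with $r=R^{3/4}$, over $O(R^{1/4})$ disjoint intervals covering $[-2R,2R]$. Substituting in (9) gives
$$\Gamma\lesssim R^{2\varepsilon-1/3}+R^{2\varepsilon-\alpha/4}\,\Gamma+R^{4\varepsilon-1/2}.$$
By the choice of $\varepsilon$, it follows that $\Gamma\le R^{-1/4}$. Now (10) with $r=R^{1/4}$ gives
$$\int_x^{x+1}\phi\le O\big(R^{3\varepsilon-(1-\alpha)/4}\big)\le R^{-2\varepsilon}.$$
So some $y\in[x,x+R^{-\varepsilon}]$ has $\phi(y)\le R^{-\varepsilon}$. If $|x|\le R/2$, then $b(y)=3R^{-\varepsilon}$, and hence $G_1(y)\le G_2(y)+4R^{-\varepsilon}$. Monotonicity completes the proof. ∎

Next we rescale the sample. Let $t$ lie in a fixed compact subset of $(0,1)$; it may depend on $n$. Let $\delta_t$ satisfy $nc(t,t)\delta_t^{3-\alpha}=1+O(1/n)$. Map each endpoint $u$ to $(u-t)/\delta_t$, and put
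$$G_n(x)=\frac{\hat F(t+\delta_tx)-t}{\delta_t}.$$
Let $R_n$ be the largest power of two with $(2R_n)^{6/\alpha}\le\delta^{-1/8}$. It grows like a power of $n$.

**Lemma 6.** *With probability $1-O(1/R_n)$, the function $G_n$ is an $R$-maximizer for the rescaled sample, for both $R=R_n$ and $R=2R_n$. Moreover, the sample can be coupled with $\Pi$ so that, with probability $1-O(1/R_n)$, they have the same intervals in both windows $[-T,T]$.*

*Proof.* The rescaled intervals in $[-T,T]$ form a binomial process with mean measure $(1+O(\delta T))\nu$ and total mean $O(T^3)$. Its total variation distance from $\Pi_T$ is $O(T^6/n+\delta T^4)=O(\delta^{1/2})$. This gives the coupling.

On $\Omega_n$, Theorem 1 gives $|G_n(x)-x|\lesssim\lambda^{K_0}$ everywhere, which proves (i).

For (ii), use Lemma 4 with $M=\delta\lambda^{K_0}$ and $w=\delta_tR^{1/8}$. Replacing $g$ by $g_w$ changes an integral over an interval by $O(Mw)$. The averages in (ii) are therefore at most $\lambda^{O(1)}(R^{-1/8}+R^{-\sigma^2/24})$ in absolute value. This is at most $R^{-\varepsilon}$, since $\varepsilon=\alpha\sigma^2/25$.

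Let $\phi$ be as in (iii). Its upward jumps are dominated by those of $G_n$, so $\mathrm{TV}(\phi)\lesssim R$. By Lemma 1(b), the sum of $\nabla\phi/\nabla G_n$ over the whole sample is nonnegative. Call an interval *far* if it has one endpoint in $[-2R,2R]$ and the other outside $[-T,T]$. It suffices to show that the far intervals contribute $o(1/R)$, uniformly in $\phi$.

The mean of $\sum_{\text{far}}|s|^{-2}$ is $O(RT^{-\alpha}+R\delta^\alpha)=O(R^{-5})$, where the second term comes from outer intervals. Apply Lemma 2 to the weights $|s|^{-2}$ and $|s|^{-1}$, restricted to far intervals. The first weight gives $\sum_{\text{far}}|s|^{-2}\lesssim R^{-5}$. So replacing $\nabla G_n$ by $|s|$ costs $O(\lambda^{K_0}R^{-4})$.

The second weight shows that $\sum_{\text{far}}\nabla\mathbf 1_W/|s|$ is within $O(\lambda R^{-5/2})$ of its mean, for every interval $W\subset[-2R,2R]$. By Lemma 1(a), this mean is minus the corresponding mean over the intervals in $[-T,T]$. The latter equals
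$$\int_W\frac{(T+x)^{1-\alpha}-(T-x)^{1-\alpha}}{1-\alpha}\,dx+O(\delta RT^2)=O(R^{-4}).$$
By the layer-cake representation, the far intervals contribute $O(\lambda R^{-3/2})=o(1/R)$. ∎

We now prove the theorem. Realize the couplings for all $n$ on one probability space with a common $\Pi$. For each large power of two $R$, choose $n$ with $R_n=R$, and call the resulting function $H_R$.

By the Borel–Cantelli lemma, almost surely the following hold for all large $R$: the conclusion of Lemma 5 is true, and $H_R$ is both an $R$-maximizer and a $2R$-maximizer for $\Pi$. In particular, Lemma 5 compares $H_R$ and $H_{2R}$ in both directions, and the errors are summable over $R$. So $H_R$ converges to a finite nondecreasing right-continuous function $G_\alpha$ at its continuity points.

Another application of Lemma 5 shows that, for all large $R$, every $R$-maximizer $H$ satisfies
$$G_\alpha(x-e_R)-e_R\le H(x)\le G_\alpha(x+e_R)+e_R\qquad(|x|\le R/4), \tag{11}$$
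with $e_R=O(R^{-\varepsilon})$. Thus every sequence of $R$-maximizers has the limit $G_\alpha$, which is determined by $\Pi$ alone. By Lemma 6 and (11), $G_n\to G_\alpha$ in probability, in the topology of convergence at continuity points.

For stationarity, apply this convergence in the reference model at the centers $t$ and $t+a\delta_t$. It shows that $G_\alpha(a+\cdot)-a$ has the law of $G_\alpha$. A monotone random function has at most countably many fixed discontinuities, so by stationarity $G_\alpha$ has none. Hence $G_n(0)\to G_\alpha(0)$ in probability, which proves (b). ∎

### A.5 Proof of Theorem 3

Let $E_x$ be the set of configurations for which $|G_\alpha(v)-v|>x+|v|^{\alpha/2}$ for some $v$. By (i) and (11), $\Pr(\Pi\in E_x)\to0$ as $x\to\infty$.

Let $y\le x$ be large, and put $B=[-3y,-2y]\times[3y,4y]$. Let $\Xi$ be an independent Poisson process with intensity $L\nu$ on $B$, and put $\Pi'=\Pi+\Xi$. The law of $\Pi'$ has a density with respect to that of $\Pi$, with second moment $\exp(L^2\nu(B))$. In particular, Theorem 2(a) and (11) also hold for $\Pi'$.

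**Lemma 7.** *There is a function $X$ of $\Pi$, with $\mathbb EX\lesssim x^{3-\alpha}$, such that almost surely on $\{\Pi\notin E_y,\ \Pi'\notin E_x\}$,*
$$\frac y{11x}\,|\Xi|\le1+X.$$

*Proof.* Let $H$ and $H'$ be $R$-maximizers for $\Pi$ and $\Pi'$, with $R$ large. By (11) and (i), on $[-T,T]$,
$$|H(v)-v|\le y+1+2|v|^{\alpha/2},\qquad|H'(v)-v|\le x+1+2|v|^{\alpha/2}.$$
Put
$$\phi=\min(H_+,y)-\min\big((H'-10x)_+,y\big).$$
This function vanishes outside $(-2y,13x)$ and equals $y$ on $[3y,4y]$. Both $H-\phi$ and $H'+\phi$ are nondecreasing. Applying (iii) to each gives
$$\frac y{11x}|\Xi|\le\sum_\Xi\frac{\nabla\phi}{\nabla H'}\le\frac2R+\sum_{\Pi_T}\Big(\frac{\nabla\phi}{\nabla H}-\frac{\nabla\phi}{\nabla H'}\Big).$$
Only intervals with an endpoint in $[-2x,13x]$ contribute to the last sum. Each contributes at most $2$. If $|s|\ge20x$, it contributes $O\big(x(x+|s|^{\alpha/2})/|s|^2\big)$. Let $X$ be the sum of these bounds over $\Pi$. Integration against $\nu$ gives $\mathbb EX\lesssim x^{3-\alpha}$. ∎

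*Proof of (a).* Take $y=x$, so that $\nu(B)\asymp x^{3-\alpha}$. For a large constant $L$, the inequality in Lemma 7 fails with probability at least $1/2$. Hence $\Pr(\Pi\in E_x)+\Pr(\Pi'\in E_x)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\Pr(\Pi\in E_x)\ge\tfrac1{16}e^{-L^2\nu(B)}\ge e^{-O(x^{3-\alpha})}.$$
On the other hand, monotonicity and stationarity give
$$\Pr(\Pi\in E_x)\le\sum_{j\in\mathbb Z}\Pr\big(|Z_\alpha|>x-2+|j|^{\alpha/2}\big).$$
If $\mathbb E\exp(a|Z_\alpha|^{3-\alpha})<\infty$, this sum is $O_a\big(e^{-a(x-2)^{3-\alpha}}\big)$. For large $a$, the two bounds are incompatible as $x\to\infty$.

*Proof of (b).* Suppose that the difference is $o_P(\delta)$ for every $a$. Since both estimators are monotone, the rescaled one-step estimator $\tilde G_n$ then converges in probability to $G_\alpha(\Pi)$.

Take $L=1$ and add the intervals of $\Xi$ to the rescaled sample. Condition on $|\Xi|=N$ and put the enlarged sample in random order. Its density with respect to an ordinary sample of size $n+N$ is at most a constant, independent of $n$, times the $N$th power of the number of its points in $B$. This is uniformly integrable, so the enlarged sample is contiguous to the ordinary one.

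Lemma 6 and the assumed equivalence therefore apply to the enlarged sample with probability tending to one. Its rescaled one-step estimator $\tilde G'_n$ thus converges in probability to $G_\alpha(\Pi')$.

By (2), the one-step estimator is a weighted isotonic regression. The added design points lie in $[-3y,4y]$, and their responses lie in $[-11y,11y]$. On $\{\Pi\notin E_y\}$, except with probability tending to zero, $|\tilde G_n|\le11y$ on $[-4y,5y]$.

For an isotonic regression with weights $w_i$ and responses $r_i$, the set where the fit exceeds $z$ is the smallest right half-line maximizing $\sum w_i(r_i-z)$. For $z\ge11y$, the old maximizing half-line contains no added point, and the added terms are nonpositive. So this set is unchanged. The symmetric argument applies below $-11y$. Hence $|\tilde G'_n-\tilde G_n|\le22y$ everywhere.

Passing to the limit, $\Pi\notin E_y$ implies $\Pi'\notin E_{23y}$ almost surely. Lemma 7 with $x=23y$ then bounds $|\Xi|$ by a finite function of $\Pi$ on $\{\Pi\notin E_y\}$. For large $y$, this event has positive probability. This is impossible, because $|\Xi|$ is an unbounded random variable independent of $\Pi$. ∎
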